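\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\NP}{\mathcal{NP}}

\title{Few Distinct Entries, Complete Mixability of Matrices,\\
and Doubly Exponential Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix is completely mixable if its row sums can be made equal by
rearranging each column. Haus gave polynomial algorithms for matrices with
two distinct entries, and for a fixed number $s$ of distinct entries if the
number of columns is fixed too. We determine how far $s$ can be raised when
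the number of columns is arbitrary. For every fixed $0<\epsilon<1$, deciding
complete mixability of a matrix with $m$ rows is strongly $\NP$-complete
already for $s\le\epsilon\log_2 m$, even if each column contains only one
nonzero value. For input length $L$ the problem can be solved in time
$L^{\Oh(s2^s)}$. Under the Exponential Time Hypothesis neither
$2^{o(2^s)}L^{\Oh(1)}$ nor $L^{\Oh((2-\epsilon)^s)}$ is possible, even for
unary input. The reduction grows out of an exact extremal result: a
completely mixable matrix with $s\ge2$ distinct entries can be mixed using at
most $2^{s-2}$ different multisets as rows, and some matrices need this many.
Without complexity assumptions we also construct matrices that become
completely mixable only when every row is repeated $2^{\Omega(2^s)}$ times,
and suboptimal arrangements that cannot be improved by changing fewer than
$2^{\Omega(2^s)}$ rows.
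\end{abstract}

\section{Introduction}

Let $A\in\Z^{m\times d}$. A \emph{rearrangement} of $A$ is a matrix
$\tilde A$ obtained by permuting the entries within each column. We want to
balance the row sums, that is, to find
\[
  \gamma(A)=\min_{\tilde A}\max_{1\le i\le m}\sum_{j=1}^d\tilde A_{ij}
  \qquad\text{and}\qquad
  \beta(A)=\max_{\tilde A}\min_{1\le i\le m}\sum_{j=1}^d\tilde A_{ij}.
\]
A rearrangement with equal row sums is a \emph{mixing}. Following
Haus~\cite{haus}, we call $A$ \emph{completely mixable} if it has one.
Throughout, $s$ is the number of distinct entries of $A$, and $L\ge md$ is
the length of $A$ written out entry by entry.

The problem first appeared in crew scheduling~\cite{cy,hsu}. In risk
management the columns are discretized marginal distributions and a
rearrangement is a dependence structure. The values $\gamma$ and $\beta$ are
then used to bound the Value-at-Risk of a sum~\cite{pr,epr}. Matrices with
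many columns and few distinct entries occur naturally in this setting.

\begin{example}[cf.~\cite{credit}]\label{ex:credit}
A bank holds $d$ loans. Each causes a fixed loss with a known probability
and no loss otherwise, and the dependence between defaults is unknown. With
$m$ equally likely scenarios, a loan is a column whose entries lie in
$\{0,v\}$ for some positive integer $v$. We call a matrix made of such
columns a \emph{two-point matrix}. If loans are issued in a few standard
sizes, then $s$ is small however large the portfolio is.
\end{example}

Complete mixability is strongly $\NP$-complete in general. Haus showed that it
is decidable in linear time for $s=2$, and in polynomial time if both $s$ and
$d$ are fixed~\cite[Theorems 1 and 4]{haus}. One might hope for much more.
If the requirement of one entry per column is dropped, we are left with bin
packing, which dynamic programming solves in time $L^{\Oh(s)}$ when the items
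are listed individually. The same bound holds for matrices with identical
columns, where the column of an entry can be
forgotten~\cite[Proposition 4.8]{chenhall}.

Running times $L^{2^{o(s)}}$ have been excluded, under the Exponential Time
Hypothesis (ETH), by Kowalik et al.~\cite{kowalik} for integer cones of
$s$-dimensional polytopes and by Jansen, Ohnesorge and Pirotton~\cite{jop}
for high-multiplicity bin packing with $s$ item sizes. These are the closest
earlier lower bounds. Both use huge multiplicities written in binary, so
they do not apply to an explicitly given matrix.

In this paper we show that the column constraints alone create a doubly
exponential dependence on $s$, and that its base is exactly~$2$. Complete
mixability of two-point matrices is strongly $\NP$-complete for
$s\le\epsilon\log_2m$. Under ETH it cannot be decided in time
$2^{o(2^s)}L^{\Oh(1)}$ or $L^{\Oh((2-\epsilon)^s)}$, even for unary input
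(Theorem~\ref{thm:hard}), whereas time $L^{\Oh(s2^s)}$ suffices
(Proposition~\ref{prop:alg}). The key is a matrix of powers of three that
needs the largest possible number of different rows in a mixing
(Theorem~\ref{thm:types}). It lets us simulate any column with $p$ distinct
entries using $\lceil\log_2p\rceil+2$ nonzero values
(Theorem~\ref{thm:replace}). Finally, we obtain unconditional doubly
exponential lower bounds for the number of scenarios in a discretization
(Theorem~\ref{thm:refine}) and for the number of rows that a swapping
algorithm must change at once (Theorem~\ref{thm:swap}). All lower bounds
concern exact solutions, and the number of columns in them grows
exponentially with $s$.

\section{Row types}

We begin with the upper bounds against which our constructions will be
measured. They combine K\H{o}nig's edge colouring theorem~\cite{konig} with
the parity argument of Eisenbrand and Shmonin~\cite{es}.

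\begin{definition}
The \emph{type} of a row is the vector $x\in\Z^s$ whose component $x_v$
counts the occurrences of the value $v$ in that row.
\end{definition}

\begin{lemma}\label{lem:average}
If the types of $u\ge1$ rows add up to $ux$ with $x\in\Z^s$, then these rows
can be rearranged among themselves so that all have type $x$.
\end{lemma}
\begin{proof}
Form a bipartite multigraph on the columns and the values, with one edge for
each entry of the $u$ rows. Columns have degree $u$, and the value $v$ has
degree $ux_v$. Split $v$ into $x_v$ vertices of degree $u$. By K\H{o}nig's
theorem a $u$-regular bipartite multigraph decomposes into $u$ perfect
matchings. Each of them is a row of type $x$.
\end{proof}

\begin{lemma}\label{lem:few}
Each of $\gamma(A)$ and $\beta(A)$ is attained by a rearrangement with at
most $2^s$ row types. If $A$ is completely mixable and $s\ge2$, then some
mixing has at most $2^{s-2}$ row types.
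\end{lemma}
\begin{proof}
Among the optimal rearrangements choose one minimizing the sum, over all
rows, of the squared Euclidean norm of the type. Suppose two rows had types
$x\ne x'$ with $x\equiv x'\pmod 2$. By Lemma~\ref{lem:average} we could give
both the type $(x+x')/2$. This averages their row sums, so it preserves
optimality, and it decreases the sum of squared norms. Hence different types
are incongruent modulo~$2$, which proves the first claim.

In a mixing all types lie in one translate of the lattice
$\Lambda=\{x\in\Z^s:\sum_vx_v=\sum_vvx_v=0\}$, which has rank $s-2$. They are
incongruent modulo $2\Lambda$, so there are at most $2^{s-2}$ of them.
\end{proof}

\begin{proposition}\label{prop:alg}
The values $\gamma(A)$ and $\beta(A)$ can be computed in time
$L^{\Oh(s2^s)}$.
\end{proposition}
\begin{proof}
Let $K=2^s$ and try all choices of group sizes $m_1,\dots,m_K\ge0$ with sum
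$m$. A distribution of one column over the groups is a nonnegative integral
$K\times s$ table whose row sums are the $m_g$ and whose column sums are the
multiplicities of the values in that column. Passing through the columns, we
compute all sums of one table per column. At most $(md+1)^{sK}$ tables occur
at any stage. At the end keep those tables in which, for every nonempty
group $g$, row $g$ equals $m_gx^g$ with $x^g$ integral. By
Lemma~\ref{lem:average} each of them yields a rearrangement with row types
$x^g$, and by Lemma~\ref{lem:few} both optima are found in this way.
\end{proof}

\section{Matrices of powers of three}

The bound of Eisenbrand and Shmonin is tight within a factor of two for
general polytopes~\cite{gr}, and bin packing can require $2^{\Omega(s)}$
configurations~\cite{jopt}. We will see that for matrices the bound
$2^{s-2}$ is attained exactly. The building blocks are the extremal
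$0/1$-matrices of the Gale--Ryser theorem~\cite{gale,ryser}, and
Lemma~\ref{lem:stair} is a quadratic form of their familiar extremal
property.

\begin{definition}
For $z\in\Z^m$ the \emph{staircase} $F(z)$ is the $0/1$-matrix that has, for
each integer $h$ with $\min z<h\le\max z$, one column with support
$\{i:z_i\ge h\}$. The \emph{profile} of a rearrangement of $F(z)$ is the
vector of its row sums, each increased by $\min z$. Thus $F(z)$ itself has
profile $z$.
\end{definition}

\begin{lemma}\label{lem:stair}
The profile $\tilde z$ of a rearrangement of $F(z)$ satisfies
$\sum_i\tilde z_i=\sum_iz_i$ and $\|\tilde z\|^2\le\|z\|^2$. If the norms are
equal, the rearrangement arises from $F(z)$ by permuting whole rows.
\end{lemma}
\begin{proof}
The sums agree because the number of ones is unchanged. Hence adding a
constant to $z$ does not affect $\|z\|^2-\|\tilde z\|^2$, and we may assume
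$\min z=0$. If $S_h$ is the support of column $h$ after rearranging, then
\[
  \|\tilde z\|^2=\sum_{g,h}|S_g\cap S_h|
  \le\sum_{g,h}\min\{|S_g|,|S_h|\}=\|z\|^2 .
\]
Equality means that the $S_h$ form a chain under inclusion. Two chains with
the same cardinalities differ by a permutation of the ground set.
\end{proof}

So rearranging can only lower the norm of a profile. We now couple several
staircases in such a way that integrality forbids any of the norms to drop.
For $y\in\{0,\dots,2^r-1\}^m$ define, entry by entry,
\begin{equation}\label{eq:ell}
  y^j=\lfloor y/2^{r-j}\rfloor\quad(0\le j\le r),\qquad
  \ell^j=3y^{j-1}-y^j\quad(1\le j\le r).
\end{equation}
Then $y^0=0$ and $y^r=y$, and $\omega^j=y^j-2y^{j-1}$ is the $0/1$-vector of
$j$-th binary digits. Since $\ell^j=y^{j-1}-\omega^j$ has entries between
$-1$ and $2^{j-1}-1$, the staircase $F(\ell^j)$ has at most $2^{j-1}$
columns.

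\begin{lemma}\label{lem:rigid}
Let $W$ be a positive integer. Given rearrangements of
$F(\ell^1),\dots,F(\ell^r)$ and $F(Wy)$ with profiles
$\tilde\ell^1,\dots,\tilde\ell^r$ and $\tilde z$, put
\[
  e=\tilde z+W\sum_{j=1}^r3^{r-j}\tilde\ell^j\in\Z^m .
\]
Then $\sum_ie_i=0$, and $e=0$ if nothing is permuted. Whenever $e=0$, the
rearrangement of $F(Wy)$ is a permutation of whole rows.
\end{lemma}
\begin{proof}
Telescoping in \eqref{eq:ell} gives $\sum_j3^{r-j}\ell^j=-y$. So $e=0$ for
the unpermuted staircases, and $\sum_ie_i=0$ always by
Lemma~\ref{lem:stair}.

Now let $e=0$. Define integral vectors by $\tilde y^0=0$,
$\tilde y^j=3\tilde y^{j-1}-\tilde\ell^j$ and
$\tilde\omega^j=\tilde y^j-2\tilde y^{j-1}$. Then $\tilde z=W\tilde y^r$ and
$\tilde\ell^j=\tilde y^{j-1}-\tilde\omega^j$. The identity
$(2a+b)^2+2(a-b)^2=6a^2+3b^2$ gives
\[
  \|\tilde y^j\|^2+2\|\tilde\ell^j\|^2
  =6\|\tilde y^{j-1}\|^2+3\|\tilde\omega^j\|^2 .
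\]
Multiplying by $6^{r-j}$ and summing over $j$ we obtain
\begin{equation}\label{eq:energy}
  W^{-2}\|\tilde z\|^2+2\sum_{j=1}^r6^{r-j}\|\tilde\ell^j\|^2
  =3\sum_{j=1}^r6^{r-j}\|\tilde\omega^j\|^2 .
\end{equation}
This holds in particular for the unpermuted vectors $Wy,\ell^j,\omega^j$.

The vector $\tilde\omega^j$ is the same linear combination of
$\tilde\ell^1,\dots,\tilde\ell^r$ as $\omega^j$ is of $\ell^1,\dots,\ell^r$,
so the two have the same sum of entries. As $\tilde\omega^j$ is integral and
$\omega^j$ is a $0/1$-vector,
\[
  \|\tilde\omega^j\|^2\ge\sum_i\tilde\omega^j_i=\sum_i\omega^j_i
  =\|\omega^j\|^2 .
\]
Thus the right side of \eqref{eq:energy} is at least its unpermuted value.
By Lemma~\ref{lem:stair} every term on the left is at most its unpermuted
value. Hence $\|\tilde z\|=\|Wy\|$, and the equality case of
Lemma~\ref{lem:stair} applies.
\end{proof}

\begin{theorem}\label{thm:types}
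For every $s\ge2$ there is a completely mixable two-point matrix with the $s$
distinct entries $0,1,3,\dots,3^{s-2}$ all of whose mixings have exactly
$2^{s-2}$ row types.
\end{theorem}
\begin{proof}
For $s=2$ take the single row $(0\ \,1)$. Otherwise let $r=s-2$ and
$y=(0,1,\dots,2^r-1)^\top$, and put
\[
  A=\bigl(3^rF(\ell^1)\mid3^{r-1}F(\ell^2)\mid\dots\mid3F(\ell^r)
  \mid F(3y)\bigr).
\]
Up to a common constant, the row sums of a rearrangement are the entries of
the vector $e$ of Lemma~\ref{lem:rigid} with $W=3$. So $A$ has equal row
sums, and every mixing has $e=0$. The $2^r$ rows of a mixing therefore
contain the value $1$ exactly $0,3,\dots,3(2^r-1)$ times, in some order.
\end{proof}

For $s=4$ this is the matrix
\[
\left(\begin{array}{c|cc|ccccccccc}
9&3&0&0&0&0&0&0&0&0&0&0\\
9&0&0&1&1&1&0&0&0&0&0&0\\
0&3&3&1&1&1&1&1&1&0&0&0\\
0&3&0&1&1&1&1&1&1&1&1&1
\end{array}\right).
\]

Since the last staircase can only move as a whole, we can store information
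in it by slightly increasing some of its columns.

\begin{theorem}[replacing a column]\label{thm:replace}
Let $A=(t\mid B)$ be an integral matrix whose first column $t$ has $p$
distinct entries. Let $\Delta$ be the sum, over the columns of $A$, of the
difference between the largest and the smallest entry. There are an integer
$c$ and a two-point matrix $G$ with at most $\lceil\log_2p\rceil+2$ distinct
nonzero entries such that
\[
  \gamma(G\mid B)=\gamma(A)+c\qquad\text{and}\qquad
  \beta(G\mid B)=\beta(A)+c .
\]
The entries and the number of columns of $G$ are bounded by a polynomial in
$\Delta$, and $G$ can be computed in time polynomial in $L$ and $\Delta$.
\end{theorem}
\begin{proof}
Let $\tau_0<\dots<\tau_{p-1}$ be the values in $t$, and define $y$ by
$t_i=\tau_{y_i}$. Put $r=\lceil\log_2p\rceil$ and $W=\Delta+1$. For each
$1\le h<p$ the staircase $F(Wy)$ has $W$ columns with support
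$\{i:y_i\ge h\}$. Mark $\tau_h-\tau_{h-1}$ of them. Multiply the marked
columns by $W+1$ and the others by $W$, call the result $H$, and set
\[
  G=\bigl(W^23^{r-1}F(\ell^1)\mid\dots\mid W^23^0F(\ell^r)\mid H\bigr).
\]
The size bounds follow from $2^{r-1}<p\le W$.

Consider a rearrangement $(\tilde G\mid\tilde B)$. Let $\tilde t_i$ be
$\tau_0$ plus the number of nonzero entries of row $i$ in marked columns.
Then $\tau_0\le\tilde t_i\le\tau_{p-1}$, and $\tilde t=t$ if $H$ is not
permuted. With $e$ as in Lemma~\ref{lem:rigid} and
$c=-\tau_0-W^2\sum_j3^{r-j}\min\ell^j$, row $i$ has sum
\[
  c+We_i+\Bigl(\tilde t_i+\sum_j\tilde B_{ij}\Bigr).
\]
Let $\lambda$ be the sum of the column minima of $A$. The bracket lies in
$[\lambda,\lambda+\Delta]$, and so do $\beta(A)$ and $\gamma(A)$.

If $e\ne0$, then $e$ has a positive and a negative entry. So one row sum
exceeds $c+\gamma(A)$ and another is less than $c+\beta(A)$. If $e=0$, then
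$\tilde t$ is a permutation of $t$ by Lemma~\ref{lem:rigid}, and the row sums
are those of a rearrangement of $A$, increased by $c$. Conversely, every
rearrangement of $A$ is obtained in this way by permuting whole rows of $G$
and rearranging $B$.
\end{proof}

\section{Complexity}

By Theorem~\ref{thm:replace} it suffices to find hard instances that have one
arbitrary column and only a constant number of values elsewhere. This is
close to discrete tomography, where it is $\NP$-hard to rearrange a matrix
with three values into prescribed row types~\cite{dgm}; see also~\cite{cd}.
We borrow from these papers the idea of playing majorization inequalities off
against each other. To determine the base of the exponent we need the number
of rows to be linear in the size of a formula, and we therefore give a direct
reduction.

\begin{definition}
A \emph{counting system} consists of three partitions of $\{1,\dots,m\}$ and
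an integer $0\le b_S\le|S|$ for each class $S$ of each partition, such that
the $b_S$ add up to the same total $n$ in all three. A \emph{solution} is a
vector $\xi\in\{0,1\}^m$ with $\sum_{i\in S}\xi_i=b_S$ for all classes. The
\emph{cells} are the classes of the common refinement. The \emph{$k$-fold
blow-up} replaces every index by $k$ copies and multiplies every $b_S$ by
$k$.
\end{definition}

We write $A^{(k)}$ for the matrix in which every row of $A$ occurs $k$ times.

\begin{lemma}\label{lem:encode}
From a counting system with $m$ variables and $p\ge2$ cells one can compute
in polynomial time a two-point matrix $A$ with $m$ rows, $p^{\Oh(1)}$
columns, entries at most $p^{\Oh(1)}$, and $s\le\lceil\log_2p\rceil+10$, with
the following property. For every $k\ge1$, the matrix $A^{(k)}$ is completely
mixable if and only if the $k$-fold blow-up has a solution.
\end{lemma}
\begin{proof}
Number the classes of each partition twice, in an arbitrary order and in the
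reverse order. This gives six maps
$a_q\colon\{1,\dots,m\}\to\{0,\dots,K_q-1\}$ with $K_q\le p$, for
$0\le q\le5$, where $a_1,a_3,a_5$ reverse $a_0,a_2,a_4$. Let $b_{qh}$ be the
right-hand side of the class $a_q^{-1}(h)$. Let $P_q$ be a $0/1$-matrix with
$m$ rows and columns $0,\dots,K_q-1$, where column $h$ contains
$|\{i:a_q(i)>h\}|+b_{qh}$ ones. Put $R=p+1$ and $\rho=\sum_qR^q$, and let $X$
be a column with $n$ entries $0$ and $m-n$ entries $\rho$. Define
\[
  A_0=(t\mid P_0\mid RP_1\mid\dots\mid R^5P_5\mid X),\qquad
  t_i=-\sum_{q=0}^5R^qa_q(i).
\]
The distinct entries of $t$ correspond to the $p$ cells.

When rearranging $A_0$ we may keep $t$ fixed. Let $\xi$ be the indicator
vector of the zeros of $X$, and let $z_q(i)$ be the sum of row $i$ of $P_q$,
both after rearranging. Then row $i$ has sum
\begin{equation}\label{eq:rowsum}
  \rho+\sum_{q=0}^5R^q\bigl(z_q(i)-a_q(i)-\xi_i\bigr).
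\end{equation}
Each bracket sums to zero over $i$, so the average row sum is $\rho$. Each
bracket also has absolute value at most $K_q<R$. Hence the rearrangement is a
mixing if and only if
\begin{equation}\label{eq:digits}
  z_q=a_q+\xi\qquad\text{for all }q.
\end{equation}

Suppose $\xi$ satisfies the equations of the partition numbered by $a_q$. We
\emph{arrange $P_q$ according to $\xi$} by putting the ones of column $h$
into the rows with $a_q(i)+\xi_i>h$. This uses the right number of ones and
gives $z_q=a_q+\xi$. So every solution yields a mixing.

Conversely, assume \eqref{eq:digits}. Fix $q$ and let $I_h=\{i:a_q(i)>h\}$.
Each of the columns $0,\dots,h$ of $P_q$ has at most $|I_h|$ ones in the rows
$I_h$, and a column $g>h$ has only $|I_g|+b_{qg}$ ones altogether. Thus
\[
  \sum_{i\in I_h}\bigl(a_q(i)+\xi_i\bigr)
  \le(h+1)|I_h|+\sum_{g>h}\bigl(|I_g|+b_{qg}\bigr)
  =\sum_{i\in I_h}a_q(i)+\sum_{g>h}b_{qg},
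\]
that is, $\sum_{i\in I_h}\xi_i\le\sum_{g>h}b_{qg}$. The reverse numbering
gives $\sum_{i\notin I_h}\xi_i\le\sum_{g\le h}b_{qg}$. The left sides add up
to $n$, as do the right sides, so both are equalities. Taking differences in
$h$ shows that $\xi$ is a solution.

Now obtain $A$ from $A_0$ by replacing $t$ as in Theorem~\ref{thm:replace}.
This preserves complete mixability, and $\Delta=p^{\Oh(1)}$. Outside $t$ the
matrix $A_0$ uses only the eight values $0,1,R,\dots,R^5,\rho$, so
$s\le\lceil\log_2p\rceil+10$. This proves the lemma for $k=1$. Blowing up the
system does not change $p$ or the set of entries in any column of $A_0$, and
it multiplies all multiplicities by $k$. The construction applied to the
blow-up therefore produces a rearrangement of $A^{(k)}$.
\end{proof}

It is convenient to specify counting systems by equations that need not cover
all variables.

\begin{observation}\label{obs:complete}
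Consider three families of equations $\sum_{i\in S}\xi_i=b_S$ in $n$
variables, with integers $0\le b_S\le|S|$ and with disjoint sets $S$ within
each family. For $m\ge2n$ add $m-n$ dummy variables. Complete each family by
the class of all variables it does not cover, with right-hand side
$n-\sum_Sb_S$. This is a counting system with at most $n+1$ cells. Its
$k$-fold blow-up has a solution if and only if the original equations have a
solution in $\{0,\frac1k,\dots,1\}^n$.
\end{observation}

Indeed, the new equations only say that all variables add up to $n$, which
the dummies can always ensure. A variable with values in
$\{0,\frac1k,\dots,1\}$ corresponds to the average of its $k$ copies.

We use ETH in the form given by the sparsification lemma~\cite{ipz}: for some
$\delta>0$, \textsc{3-Sat} with $C$ clauses cannot be solved in time
$\Oh(2^{\delta C})$.

\begin{theorem}\label{thm:hard}
Fix $0<\epsilon<1$, and consider the problem of deciding whether a two-point
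matrix with entries written in unary is completely mixable.
\begin{enumerate}
\item[(a)] The problem is $\NP$-complete, even if $s\le\epsilon\log_2m$.
\item[(b)] Under ETH it can be solved neither in time
  $2^{o(2^s)}L^{\Oh(1)}$ nor in time $L^{\Oh((2-\epsilon)^s)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership in $\NP$ is clear. Take a formula with $C$ clauses of three
literals each. For every occurrence $o$ of a Boolean variable introduce
variables $\xi_o$ and $\bar\xi_o$. The first family consists of the equations
$\xi_o+\bar\xi_o=1$. The second contains $\bar\xi_o+\xi_{o'}=1$ whenever $o'$
is the next occurrence of the same Boolean variable. Together they say that
the $\xi_o$ describe a truth assignment. The third family has one equation
per clause: the variables representing its three literals ($\xi_o$ if
positive, $\bar\xi_o$ if negated) and two new slack variables add up to~$3$.
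These equations have $n=8C$ variables, and they have a $0/1$-solution if and
only if the formula is satisfiable.

For any $m\ge2n$, Observation~\ref{obs:complete} and Lemma~\ref{lem:encode}
give an equivalent two-point matrix with $m$ rows, unary length $m^{\Oh(1)}$,
and
\[
  s\le\lceil\log_2(n+1)\rceil+10\le\log_2C+14 .
\]
For (a) choose $m=(2^{14}C)^{\lceil1/\epsilon\rceil}$. For (b) choose $m=2n$.
Then $2^s\le2^{14}C$ and $L=C^{\Oh(1)}$, and $(2-\epsilon)^s\log L=o(C)$. So
either running time would decide the formula in time $2^{o(C)}$.
\end{proof}

Under ETH both parts are sharp. By Proposition~\ref{prop:alg}, matrices with
$s=o(\log m)$ can be handled in time $2^{L^{o(1)}}$, so they cannot be
$\NP$-hard, and the base $2$ in (b) cannot be increased. The lower bounds
also apply to computing $\gamma(A)$ or $\beta(A)$, since either equals the
average row sum exactly when $A$ is completely mixable. Adding $1$ to all
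entries and reading columns as bags, they apply as well to makespan
scheduling with bag constraints~\cite{gjk} and $s$ job sizes.

\section{Refining the discretization}

Distributions are \emph{jointly mixable} if they have a coupling with
constant sum~\cite{ww}. For the empirical distributions of the columns of
$A$, such couplings form a rational polytope. Hence these distributions are
jointly mixable if and only if $A^{(k)}$, which describes the same marginals
with $km$ scenarios, is completely mixable for some $k$. Let $o_{jv}$ be the
multiplicity of the value $v$ in column $j$ of $A$.

\begin{observation}
Joint mixability of the column distributions of $A$ can be decided in time
$L^{\Oh(s)}$.
\end{observation}

To see this, form a network on the vectors $x\in\Z^s_{\ge0}$ with
$\sum_vx_v\le d$, in which an arc labelled $v$ increases $x_v$ by one. By
path decomposition we need a unit flow from $0$ to the types that have the
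average row sum, such that the arcs labelled $v$ in layer $j$ carry
$o_{jv}/m$ in total. This is a linear program of size $L^{\Oh(s)}$.

So the second exponential in Theorem~\ref{thm:hard} is caused by fixing the
number of scenarios. For portfolios as in Example~\ref{ex:credit}, the
refinement needed to remove this effect can itself be doubly exponential.

\begin{theorem}\label{thm:refine}
\leavevmode
\begin{enumerate}
\item[(a)] For every $s\ge14$ there is a two-point matrix $A$ of unary length
  $2^{\Oh(s)}$ with at most $s$ distinct entries such that $A^{(k)}$ is
  completely mixable if and only if $2^{2^{s-12}}$ divides $k$.
\item[(b)] If $A\in\Z^{m\times d}$ has $s\ge2$ distinct entries and jointly
  mixable column distributions, then $A^{(k)}$ is completely mixable for some
  $k\le(2d)^{(s+1)2^{s-2}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $N=2^{s-12}$. In the variables $\eta_j,\theta_j,\zeta_j$, for
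$0\le j\le N$, consider the three families
\begin{equation}\label{eq:double}
  \eta_j+\zeta_j=1,\qquad\theta_j+\zeta_j=1,\qquad
  \eta_j+\theta_j+\zeta_{j+1}=1,
\end{equation}
the last one for $j<N$ only. They are equivalent to
$\eta_j=\theta_j=1-\zeta_j=2^j\eta_0$ for all $j$. Add the equation
$\eta_N=1$ to the third family. The unique real solution then has
$\eta_0=2^{-N}$, and its values lie in $\{0,\frac1k,\dots,1\}$ if and only if
$2^N$ divides $k$. Apply Observation~\ref{obs:complete} with $m=8N$, and then
Lemma~\ref{lem:encode}. There are at most $3N+4\le2^{s-10}$ cells, hence at
most $s$ distinct entries.

(b) By Lemma~\ref{lem:few}, some $A^{(k_0)}$ has a mixing with row types
$x^1,\dots,x^K$, where $K\le2^{s-2}$. Let $k_0w_g$ be the number of rows of
type $x^g$, and let $k_0f_{jgv}$ count those with entry $v$ in column $j$.
Then $(w,f)$ is a nonnegative solution of
\[
  \sum_gf_{jgv}=o_{jv},\qquad\sum_vf_{jgv}=w_g,\qquad
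  \sum_jf_{jgv}=x^g_vw_g .
\]
Choose a nonnegative basic solution, and let $k$ be the absolute value of its
basis determinant. Multiplied by $k$, the solution is integral. It
distributes the entries of $A^{(k)}$ over groups of $kw_g$ rows, and
Lemma~\ref{lem:average} turns this into a mixing.

Without the $sK$ equations of the third kind and the $K$ columns of the
$w_g$, the coefficient matrix is the incidence matrix of a bipartite graph,
hence totally unimodular. Each deleted row or column has $\ell_1$-norm at
most $2d$. Laplace expansion along those that meet the basis gives
$k\le(2d)^{(s+1)K}$.
\end{proof}

\section{The swapping algorithm}

Haus treats the case $s=2$ by swapping entries between two rows, and such
swaps also underlie the algorithm of Puccetti and R\"uschendorf~\cite{pr}. He
shows that in general they can stop at a suboptimal matrix~\cite{haus}. A
natural remedy is to rearrange more rows at a time, their number depending on
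$s$. For the method to be exact, this number must be doubly exponential.

\begin{theorem}\label{thm:swap}
For every $s\ge14$ there is a completely mixable two-point matrix $A$, with
at most $s$ distinct entries and with row sums that are not all equal, that
has the following property. Every rearrangement with a smaller maximum, a
larger minimum or a smaller variance of the row sums differs from $A$ in at
least $2^{2^{s-12}}$ rows.
\end{theorem}
\begin{proof}
Let $N=2^{s-12}$ and $k=2^N$. This time add the equation $\zeta_0=1-1/k$ to
the third family in \eqref{eq:double}. Write each variable as the average of
its own group of $k$ binary variables, multiply the equations by $k$, and
complete them as in Observation~\ref{obs:complete}. The resulting counting
system has at most $3N+4\le2^{s-10}$ cells. It is solvable, and every
solution has $\eta_N=1$, that is, it equals $1$ on the whole group of
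$\eta_N$. This group is a cell. Apply the construction of
Lemma~\ref{lem:encode}, letting $a_0$ number the third partition with its
completing class first.

Let $\xi$ be $1$ on the groups of the $\zeta_j$ and $0$ on those of the
$\eta_j$ and $\theta_j$, with the dummies providing the correct total. Only
two equations fail, both in the third partition: the class of $\zeta_0$ has a
one too many, and the completing class has a one too few. Obtain $\xi'$ from
$\xi$ by moving a one from a row $i$ of the former class to a row $i'$ of the
latter. Then $\xi'$ satisfies all equations of the third partition.

Leave $G$ unpermuted, put the zeros of $X$ where $\xi=1$, arrange
$P_2,\dots,P_5$ according to $\xi$, and arrange $P_0,P_1$ according to
$\xi'$. The completing class is last in the numbering $a_1$, so row $i'$ of
$P_1$ consists of ones, while row $i$ contains a zero. Swapping one such pair
gives $z_1=a_1+\xi$. Let $A$ be the matrix so arranged. By \eqref{eq:rowsum}
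its row sums deviate from their integral average by $\xi'-\xi$, that is, by
$+1$ in one row, by $-1$ in another and by $0$ elsewhere.

Any improvement of the maximum, the minimum or the variance is therefore a
mixing. By the proofs of Theorem~\ref{thm:replace} and
Lemma~\ref{lem:encode}, in a mixing the block $H$ is permuted by whole rows,
thereby assigning a cell to every row, and the zeros of $X$ form a solution.
So a mixing has $k$ rows whose $H$-part is that of the cell of $\eta_N$ and
whose entry in $X$ is zero. The matrix $A$ has no such row.
\end{proof}

\end{document}
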